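# Short regret proofs for online sparse tracking

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fosson, Matamoros, Gregori and Magli stated that online soft thresholding and online ADMM, run on a time-varying Elastic-net, have dynamic regret at most linear in the path length of the signal. This note treats both algorithms with one elementary argument: the increments of the vector being thresholded contract, and they control the loss. No estimate on the size or the motion of the minimizers is needed. The ADMM theorem is obtained as stated. The soft thresholding theorem can fail when the signal makes unbounded jumps; we prove it for every signal for which it is true.**

Recovering a moving sparse signal from a stream of compressed measurements often leaves time for only one iteration of a solver per measurement. Message passing [1] and soft thresholding [2] have both been adapted to time-varying signals. Online convex optimization allows one to assess such methods without a model of the motion. An estimate $x_t$ is chosen before the cost $f_t$ is known, and it is compared with the minimizer $x_t^\star$ of $f_t$ through the *dynamic regret*

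$$Reg_T^d:=\sum_{t=1}^T \ell_t,\qquad \ell_t:=f_t(x_t)-f_t(x_t^\star).$$

Bounds in terms of a path length go back to [3], and were sharpened in [4] for smooth, strongly convex costs.

In [5], this viewpoint was applied to a sparse signal $\widetilde x_t\in\mathbb R^N$, observed through $y_t=A\widetilde x_t$ with $A\in\mathbb R^{M,N}$. The cost is the Elastic-net [6],

$$f_t(x)=\frac12\|y_t-Ax\|^2+\lambda\|x\|_1+\frac\mu2\|x\|^2,\qquad \lambda,\mu>0,$$

where $\|\cdot\|$ is the Euclidean or the spectral norm. The algorithms, recalled in Table I, are online forms of iterative soft thresholding (IST) and of the alternating direction method of multipliers (ADMM). Let $\widetilde C_T:=\sum_{t=2}^T\|\widetilde x_t-\widetilde x_{t-1}\|$. The bound $Reg_T^d=O(1+\widetilde C_T)$ is stated in [5], without proof, for IST when $\tau\|A\|^2<1$ and for ADMM when the signal is bounded.

**Table I. THE ALGORITHMS OF [5]**

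| | |
|---|---|
| Notation | $\mathbb S_\alpha[v]_i=\operatorname{sgn}(v_i)\max\{\lvert v_i\rvert-\alpha,0\}$, $\quad H=A^TA+\mu I$, $\quad B=(H+I)^{-1}$, $\quad b_t=A^Ty_t$, $\quad\tau>0$ |
| Start | $x_1=z_1=u_1=0$ |
| Online IST | $x_t=\mathbb S_{\frac{\lambda\tau}{1+\mu\tau}}\left[\dfrac{x_{t-1}+\tau(b_{t-1}-A^TAx_{t-1})}{1+\mu\tau}\right]$ |
| Online ADMM | $x_t=B(b_{t-1}+z_{t-1}-u_{t-1})$, $\quad z_t=\mathbb S_\lambda[x_t+u_{t-1}]$, $\quad u_t=u_{t-1}+x_t-z_t$ |

The closest earlier analyses are due to Fosson: [7] for IST, and [8] for Douglas–Rachford splitting, of which ADMM is an instance. They are surveyed in [9], and they allow time-varying matrices, which are not considered here. The established method, also found in [4], [10], [11], follows the distance from the iterate to the moving solution. (For [7] and [8], this description rests on [9] and on recollection, as the full texts were not at hand.) Besides a contraction estimate, that method needs a gradient bound to turn distances into losses. To reach $\widetilde C_T$, it also needs a sensitivity estimate for the minimizer and, for ADMM, for the optimal multiplier.

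The contribution of this note is (a) a proof that dispenses with the gradient bound and the sensitivity estimates, by comparing each iterate with the previous one, and (b) the exact range of validity of the IST statement.

The ingredients have known static counterparts. The proximal gradient method contracts a residual subgradient [12], and the Douglas–Rachford map is a contraction when one term is smooth and strongly convex [13]. Successive ADMM differences are nonincreasing [14], and ADMM residuals control suboptimality [15, Sec. 3.3]. In the online setting, Hallak [16] bounds the dynamic regret by proximal gradient residuals, assuming a compact domain and bounded gradients. The proofs below do not rely on any of these results.

Set all variables, including $\widetilde x_0$ and $b_0$, to zero at time $0$, so that the updates in Table I hold for $t=1$ too. For any sequence write $\Delta w_t:=w_t-w_{t-1}$, and let

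$$D_T:=\sum_{t=1}^T\|\Delta b_t\|,\qquad Q_T:=\sum_{t=1}^T\|\Delta b_t\|^2 .$$

Since $\Delta b_t=A^TA\,\Delta\widetilde x_t$, we have

$$D_T\le\|A\|^2\big(\|\widetilde x_1\|+\widetilde C_T\big),\qquad Q_T\le\|A\|^2D_T\max_{t\le T}\|\Delta\widetilde x_t\|. \tag{1}$$

Constants in $O(\cdot)$ are independent of $T$. Thus $D_T=O(1+\widetilde C_T)$ always, and $Q_T=O(1+\widetilde C_T)$ if the jumps $\|\Delta\widetilde x_t\|$ are bounded.

**Theorem 1.** *If $\tau\|A\|^2\le2$, online IST satisfies*

$$Reg_T^d\le\frac1{2\mu}\Big(1+\frac1{\mu\tau}\Big)^2Q_T .$$

*Hence $Reg_T^d=O(1+\widetilde C_T)$ whenever $Q_T=O(1+\widetilde C_T)$, and in particular for every signal with bounded jumps.*

**Theorem 2.** *Let $\kappa:=\big(\frac12-\|B-\frac12I\|\big)^{-1}$. Online ADMM satisfies*

$$Reg_T^d\le\frac{1+\kappa^2}{\mu}\,Q_T+2\lambda\sqrt N\,\kappa\,D_T .$$

*Hence $Reg_T^d=O(1+\widetilde C_T)$ for every signal with bounded jumps, and in particular if $\|\widetilde x_t\|\le\beta$ for all $t$.*

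The IST statement in [5] carries no condition on the signal. Read literally it is false, and the condition in Theorem 1 excludes exactly its counterexamples.

**Proposition 3.** *If $\tau\|A\|^2\le 2$, online IST has $Reg_T^d=O(1+\widetilde C_T)$ only if $Q_T=O(1+\widetilde C_T)$. This condition fails for $\widetilde x_t=t^2w$ whenever $Aw\ne0$.*

Each algorithm thresholds a vector $v_t$, specified below, with $v_0=v_1=0$. It thereby splits $v_t$ into $z_t=\mathbb S_\lambda[v_t]$ and $u_t=v_t-z_t$. We use three standard observations.

First, $u_t$ is $v_t$ clipped entrywise to $[-\lambda,\lambda]$, so $\|u_t\|_\infty\le\lambda$ and $u_t^Tz_t=\lambda\|z_t\|_1$. Thresholding and clipping are both nondecreasing in each entry. Hence $\Delta z_t^T\Delta u_t\ge0$, and

$$\|\Delta z_t\|,\ \ \|\Delta u_t\|,\ \ \|\Delta z_t-\Delta u_t\|\ \le\ \|\Delta z_t+\Delta u_t\|=\|\Delta v_t\|. \tag{2}$$

Second, expand the quadratic part of $f_t$ at $x_t$ and use $\lambda\|x_t+h\|_1\ge u_t^T(x_t+h)$. For every $h$,

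$$f_t(x_t+h)-f_t(x_t)\ge(Hx_t+u_t-b_t)^Th+\frac\mu2\|h\|^2+u_t^Tx_t-\lambda\|x_t\|_1 .$$

Minimizing both sides over $h$ gives

$$\ell_t\le\frac1{2\mu}\|Hx_t+u_t-b_t\|^2+\big(\lambda\|x_t\|_1-u_t^Tx_t\big). \tag{3}$$

Third, suppose that for some $q\in(0,1)$,

$$\|\Delta v_{t+1}\|\le q\|\Delta v_t\|+\|\Delta b_t\|,\qquad t=1,\dots,T. \tag{4}$$

By convexity of the square, also $\|\Delta v_{t+1}\|^2\le q\|\Delta v_t\|^2+\|\Delta b_t\|^2/(1-q)$. Summing each of these inequalities, with $\Delta v_1=0$, yields

$$\sum_{t=1}^{T+1}\|\Delta v_t\|\le\frac{D_T}{1-q},\qquad\sum_{t=1}^{T+1}\|\Delta v_t\|^2\le\frac{Q_T}{(1-q)^2}. \tag{5}$$

*Proof of Theorem 1.* Let $\rho:=\mu+1/\tau$ and $K:=\rho I-H=I/\tau-A^TA$. The assumption on $\tau$ gives $\|K\|\le1/\tau$. Since $\mathbb S_{\lambda/\rho}[v/\rho]=\mathbb S_\lambda[v]/\rho$, online IST reads

$$v_{t+1}=Kx_t+b_t,\qquad x_t=z_t/\rho\qquad(t\ge0).$$

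Thus $\Delta v_{t+1}=K\Delta z_t/\rho+\Delta b_t$, and (2) gives (4) with $q=1/(1+\mu\tau)$.

Since $u_t=v_t-\rho x_t$,

$$Hx_t+u_t-b_t=v_t-Kx_t-b_t=-\Delta v_{t+1}. \tag{6}$$

The last term of (3) vanishes, because $x_t$ is a positive multiple of $z_t$. Therefore $\ell_t\le\|\Delta v_{t+1}\|^2/(2\mu)$, and (5) and (1) conclude the proof. ∎

*Proof of Theorem 2.* With $v_t:=x_t+u_{t-1}$, the vectors $z_t,u_t$ of Table I are the two parts of $v_t$ defined above. For $t\ge0$,

$$v_{t+1}=B(b_t+z_t-u_t)+u_t=\tfrac12v_t+\big(B-\tfrac12I\big)(z_t-u_t)+Bb_t .$$

The symmetric matrix $B$ has its eigenvalues in $(0,1)$. Taking increments and using (2), we obtain (4) with $q=\frac12+\|B-\frac12I\|<1$, so that $1/(1-q)=\kappa$.

The update of $x_t$ can be written as $Hx_t+v_t=b_{t-1}+z_{t-1}$, that is,

$$Hx_t+u_t-b_t=-\Delta z_t-\Delta b_t .$$

The update of $u_t$ says $x_t=z_t+\Delta u_t$. As $u_t^Tz_t=\lambda\|z_t\|_1$, the last term of (3) is at most $2\lambda\|\Delta u_t\|_1\le2\lambda\sqrt N\|\Delta u_t\|$. By (2) and (3),

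$$\ell_t\le\frac1\mu\big(\|\Delta v_t\|^2+\|\Delta b_t\|^2\big)+2\lambda\sqrt N\,\|\Delta v_t\|,$$

and (5) and (1) conclude the proof. ∎

Both regret bounds are now established. The remaining argument serves only to show that Theorem 1 omits no valid case.

*Proof of Proposition 3.* Keep the notation of the proof of Theorem 1, and let $L:=\|H\|$ and $e_t:=x_t-x_t^\star$. By optimality, $u_t^\star:=b_t-Hx_t^\star$ is a subgradient of $\lambda\|\cdot\|_1$ at $x_t^\star$. Hence $\|u_t^\star\|_\infty\le\lambda$ and

$$\ell_t\ge\tfrac12e_t^THe_t\ge\|He_t\|^2/(2L).$$

By (6), $-\Delta v_{t+1}=He_t+u_t-u_t^\star$, so

$$\|\Delta v_{t+1}\|\le\sqrt{2L\ell_t}+2\lambda\sqrt N .$$

This also holds for $t=0$, with $\ell_0:=0$. Put $s_t:=\sqrt{2L\ell_t}+\sqrt{2L\ell_{t-1}}$. From $\Delta b_t=\Delta v_{t+1}-K\Delta z_t/\rho$ and (2),

$$\|\Delta b_t\|\le\|\Delta v_{t+1}\|+\|\Delta v_t\|\le s_t+4\lambda\sqrt N .$$

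Multiply by $2\|\Delta b_t\|$, and use $2s_t\|\Delta b_t\|\le s_t^2+\|\Delta b_t\|^2$ and $s_t^2\le4L(\ell_t+\ell_{t-1})$. Summing over $t$ gives

$$Q_T\le8L\,Reg_T^d+8\lambda\sqrt N\,D_T .$$

Since $D_T=O(1+\widetilde C_T)$, the first claim follows.

For $\widetilde x_t=t^2w$, where $w$ may have a single nonzero entry, $\widetilde C_T=(T^2-1)\|w\|$. On the other hand, $Q_T=\|A^TAw\|^2\sum_{t=1}^T(2t-1)^2$ has order $T^3$ when $Aw\neq0$. ∎

Table II compares the two methods of proof. For IST, the shorter argument also gives more than was stated in [5]. The range of $\tau$ is doubled, and the bound has no linear term and no explicit dependence on $\lambda$ or $N$. For example, if the jumps have order $1/t$, the regret stays bounded although $\widetilde C_T$ grows like $\log T$. Finally, the proofs of the two theorems use the relation $y_t=A\widetilde x_t$ only through (1). The bounds in terms of $D_T$ and $Q_T$ therefore hold for arbitrary measurements, including noisy ones.

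**Table II. STEPS NEEDED TO REACH $O(1+\widetilde C_T)$**

| Step | Following the solution | This note |
|---|---|---|
| Contraction and summation | Distance to a moving fixed point | Increment $\Delta v_t$, see (4) and (5) |
| Passage to the loss | Upper bound on $f_t$ around $x_t^\star$ | Completing a square, see (3) |
| Bound on gradients or minimizers | Needed | Not needed |
| Sensitivity of the minimizer and multiplier to the signal | Needed | Not needed |
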